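# Proving Non-Imitability in Sequential Causal Imitation Learning with OR Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Unobserved confounders can make an expert impossible to imitate. Ruan and Di showed that this happens whenever the expert policy and the reward share a C-Component of the reward's ancestral graph. Earlier arguments for results of this kind prune the causal diagram to a forest, so that hidden bits cancel in pairs at the reward. This paper gives a proof with no pruning and no cancellation. Every variable other than the reward is an OR gate over all of its parents and one local bit. Along a confounding path with $k$ arrows, the expert earns exactly $1/2+2^{-k}$, while one symmetry shows that every imitator earns exactly $1/2$. The proof uses a single binary model and no auxiliary lemma, and it covers randomized and history-dependent policies.

## 1 Introduction

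Imitation Learning (IL) seeks a policy that performs as well as a demonstrator. When the demonstrator reacts to unrecorded variables, such a policy may not exist. Causal Imitation Learning (Zhang, Kumor, and Bareinboim 2020) studies this obstacle through the causal diagram. For sequential driving, Theorem 1 of (Ruan and Di 2022) states that the reward $R_t$ is not imitable if bi-directed arrows connect it to the expert policy $\pi_E$ through ancestors of $R_t$.

The closest earlier proofs use the bit-parity method of (Shpitser and Pearl 2006). The authors of (Zhang, Kumor, and Bareinboim 2020, Lemma 5) apply it to one action, and (Kumor, Zhang, and Bareinboim 2021, Sec. 4) extends it to several. The paper (Evans 2021, Props. 5.2 and 6.2) gives a compact form of the method for a related question about dependence. These are the simplest arguments we know, and they are our point of comparison. The proof of Ruan and Di is in an appendix that was not available to us.

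The parity method has three steps. It deletes arrows until each relevant node has exactly one directed path to the outcome. It then checks that every hidden bit arrives twice and cancels. Finally, it proves that the remaining variables do not reveal the bit of interest. The deletion cannot be skipped, even in the introductory driving scenario of Ruan and Di.

**Example 1.** Take a state $S_t$ and an action $A_t$, with arrows $\pi_E\to A_t\to R_t$, $S_t\to A_t$, $S_t\to R_t$ and $\pi_E\leftrightarrow S_t\leftrightarrow R_t$. Put independent fair bits $U_1,U_2$ on the two bi-directed arrows. Set $\pi_E\leftarrow U_1$ and $S_t\leftarrow U_1\oplus U_2$, where $\oplus$ is addition modulo 2.

Parity over all parents gives $A_t\leftarrow\pi_E\oplus S_t$ and $R_t\leftarrow\neg(A_t\oplus S_t\oplus U_2)$. The state reaches the reward twice and cancels itself. The expert and every policy $\pi(a_t|s_t)$ all earn $1/2$, so this model proves nothing.

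Now set $A_t\leftarrow\pi_E\vee S_t$, and pay reward 1 exactly when $A_t\vee S_t=U_2$. It no longer matters that $S_t$ arrives twice. The expert wins on the outcomes $U_1U_2=00,01,11$. An imitator cannot tell $00$ from $11$, or $01$ from $10$, and it wins on one outcome of each pair. The expected rewards are $3/4$ and $1/2$.

The second model extends directly to every diagram, because $x\vee x=x$. We make two contributions:

- We prove the full theorem of Ruan and Di with OR gates on the unpruned diagram.
- We show that the same model handles confounding through hidden endogenous variables, which also yields the necessity of the single-stage $\pi$-backdoor criterion.

Two ingredients come from the parity proofs: a fair bit on each confounding arrow, and the comparison of neighboring bits. OR mechanisms are also familiar in causal modeling (Hyttinen, Eberhardt, and Hoyer 2011). Our addition is to combine them so that the forest and the cancellation become unnecessary.

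Section 2 fixes the setting, and Section 3 builds the model. Section 4 states the theorem and two optional extensions. The entire proof of the theorem consists of Def. 1 and Appendix A.

## 2 Sequential Imitability

**Conventions:** We write $\mathbb 1[\cdot]$ for an indicator and $\vee$ for logical OR. An empty OR equals 0. Proofs are collected in the appendix.

### 2.1 Preliminaries on Causality

**Causal diagrams:** A diagram $\mathcal G$ has directed and bi-directed arrows and no directed cycle. The parents of $V$ form the set $\mathrm{pa}(V)$. Every node has finitely many ancestors. A node is its own ancestor, and its other ancestors are *proper*.

**Structural Causal Models (Pearl 2009):** A model compatible with $\mathcal G$ computes each node from its parents and from independent exogenous variables. Two nodes may share an exogenous variable only if a bi-directed arrow joins them. As in the earlier proofs, a function may ignore some of its arguments.

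**C-Components:** The nodes $\pi_E\ne R_t$ lie in the same C-Component of $R_t$'s ancestral graph when there is a path

$$\pi_E=V_0\leftrightarrow V_1\leftrightarrow\cdots\leftrightarrow V_k=R_t \tag{1}$$

whose nodes are all ancestors of $R_t$.

### 2.2 Preliminaries on Imitation Learning

**Expert Regime:** $P(\cdot\,;M)$ is the distribution of the model $M$ without intervention.

**Imitator Regime:** The intervention $\mathrm{do}(\pi)$ replaces the functions of a set $\boldsymbol X$ of decision nodes, where $R_t\notin\boldsymbol X$. The new functions read observed endogenous variables and a private random seed $\omega$, which is independent of the exogenous variables. They create no directed cycle. A policy space $\Pi$ is any collection of such policies, so a policy may use the whole observed history.

The imitator takes the expert's place. In (Ruan and Di 2022), $\pi_E$ is an unobserved node whose children are the actions in $\boldsymbol X$, so no node reads it after the intervention. In (Zhang, Kumor, and Bareinboim 2020), the expert is identified with the action node, so $\pi_E\in\boldsymbol X$ is overwritten. We allow both conventions.[^1]

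[^1]: One may also replace only some children of an unobserved $\pi_E$, say only $A_t$, provided a replaced child is an ancestor of $R_t$. In that case, let the other children ignore $\pi_E$. The ancestors of $R_t$ are unchanged, since a directed path that reaches $\pi_E$ can continue through the replaced child. This returns us to the first convention.

### 2.3 Problem Formulation

$P(R_t)$ is *imitable* if one can choose $\pi\in\Pi$ from the distribution of the observed variables so that

$$P(R_t\mid \mathrm{do}(\pi);M)=P(R_t;M) \tag{2}$$

in every compatible model $M$ with that distribution. Any difference between the two sides refutes Eq. (2). A counterexample therefore does not need an expert who always wins.

## 3 Causal Template for the Counterexample

Each node on the path raises an alarm when its two coins disagree, and alarms spread along the directed arrows.

**Definition 1 (Alarm Model).** Given the path in Eq. (1), put an independent fair coin $U_i\in\{0,1\}$ on $V_{i-1}\leftrightarrow V_i$ for $1\le i\le k$. Let $U_0$ be the constant 0. For $0\le i<k$, the *alarm* of $V_i$ is $B_{V_i}=\mathbb 1[U_i\ne U_{i+1}]$. All other nodes have $B_V=0$. The structural functions are

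$$V\leftarrow B_V\vee\bigvee_{Z\in \mathrm{pa}(V)}Z\qquad\text{for }V\neq R_t, \tag{3}$$

$$R_t\leftarrow \mathbb 1[W=U_k],\qquad\text{where } W=\bigvee_{Z\in \mathrm{pa}(R_t)}Z. \tag{4}$$

Each coin is read only at the two ends of its arrow, so the model is compatible with $\mathcal G$. All variables are binary. If larger domains are prescribed, name two values of each domain 0 and 1, and let the gates treat any other value as 1.

## 4 Non-Imitability of the Reward

### 4.1 Why Every Imitator Fails

**Theorem 1** (Ruan and Di 2022, with explicit values)**.** *Let $\mathcal G$ be a causal diagram and $\Pi$ a policy space. Suppose that $\pi_E$ and $R_t$ share a C-Component of $R_t$'s ancestral graph. Then the alarm model $M$ satisfies*

$$P(R_t=1;M)=\tfrac12+2^{-k},\qquad P(R_t=1\mid\mathrm{do}(\pi);M)=\tfrac12\quad\text{for all }\pi\in\Pi. \tag{5}$$

*Consequently, there are compatible models $M_1,M_2$ with the same observed distribution such that no $\pi\in\Pi$ satisfies Eq. (2) in both. That is, $P(R_t)$ is not imitable.*

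Intuitively, only the expert compares a coin with a constant. Every other alarm compares two coins, and so cannot notice when all the coins are turned over. Example 1 is the case $k=2$. Table 1 sets the two methods side by side.

| Step | Parity method | Alarm model |
|---|---|---|
| Directed arrows | Select a forest converging on the reward | Keep them all |
| Expert's reward | Trace each coin's two routes and cancel them | $W=0$ only when every coin is 0 |
| Imitator's reward | Prove independence of sums modulo 2 | Turn all coins over |

Table 1: The steps of the two proofs.

### 4.2 Two Extensions

Neither result below is used to prove Thm. 1. The first allows a confounder to act through endogenous variables that the policy does not read, such as ignored history. The path involved is a kind of inducing path (Verma and Pearl 1990).

**Proposition 1.** Let $\pi_E$ be an ancestor of $R_t$, and let a path with arrowheads at both ends join them. Suppose that each of its $k-1$ colliders is an ancestor of $R_t$, and that no interior non-collider is a decision node or a policy input. Then Eq. (5) holds in a compatible model where these non-colliders hold two bits and all other nodes hold one.

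This recovers the necessity half of (Zhang, Kumor, and Bareinboim 2020, Thm. 2).

**Corollary 1.** Let $A_t$ be the only decision node and an ancestor of $R_t$. Let $\mathcal G_{\underline{A_t}}$ be $\mathcal G$ without the arrows leaving $A_t$. If no set of policy inputs d-separates $A_t$ from $R_t$ in $\mathcal G_{\underline{A_t}}$, then $P(R_t)$ is not imitable.

The gap in Eq. (5) is $2^{-k}$, whereas parity gives a gap of $1/2$ with binary variables. The theorem of Ruan and Di makes no claim about the size of the gap. Still, larger domains restore the gap of $1/2$ without a forest.

**Proposition 2.** Under the hypothesis of Thm. 1, there is a compatible model with finite domains and a binary reward in which the expert earns 1 and every imitator earns $1/2$ in expectation.

## 5 Conclusions

A forest is needed in the parity proofs because a signal that arrives twice erases itself. OR gates do not have this defect, so it is enough that each node on the confounding path has some route to the reward. That is exactly the hypothesis of the theorem, and one symmetry then completes the proof.

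## Appendix

### A Proof of Theorem 1

**Expert.** By Eq. (3), $W=1$ exactly when some proper ancestor of $R_t$ raises an alarm. All of $V_0,\dots,V_{k-1}$ are proper ancestors, so $W=0$ exactly when $0=U_0=U_1=\cdots=U_k$. Hence $R_t=1$ exactly when $U_k=1$ or all coins are 0. These events are disjoint, and their probabilities sum to $1/2+2^{-k}$.

**Imitator.** Fix $\pi$ and its seed $\omega$, and complement all of $U_1,\dots,U_k$. The only alarm that changes is that of $V_0=\pi_E$, and under $\mathrm{do}(\pi)$ this node is overwritten or unread. The coins affect $W$ only through the alarms, so $W$ keeps its value. Since $U_k$ changes, so does $R_t$. Complementation thus pairs winning outcomes with equally likely losing outcomes. Averaging over $\omega$ gives $P(R_t=1\mid\mathrm{do}(\pi);M)=1/2$.

**Two models.** No policy satisfies Eq. (2) in $M$, so take $M_1=M_2=M$. If distinct models are wanted, let $M_2$ read $1-U_i$ in place of $U_i$ for $1\le i\le k$, which leaves the observed distribution unchanged. $\square$

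### B Proofs of the Extensions

**Proof of Prop. 1.** Let $V_0=\pi_E,V_1,\dots,V_k=R_t$ be the endpoints and colliders of the path, in order. The segment from $V_{i-1}$ to $V_i$ has arrowheads at both ends and no interior collider. It therefore runs outward in both directions from one source, which is an interior node or a bi-directed arrow.

Place $U_i$ at this source. Give each interior node of the segment a second bit, which copies $U_i$ along the segment. Both $V_{i-1}$ and $V_i$ can now read $U_i$, so Eqs. (3) and (4) can define the first bits of all nodes. The second bits are neither changed nor read by a policy. They affect the first bits only through the alarms and the term $U_k$ in Eq. (4). Appendix A therefore applies to the first bits unchanged. $\square$

**Proof of Cor. 1.** Let $\boldsymbol Z$ be the set of policy inputs that are ancestors of $R_t$. Take a path from $A_t$ to $R_t$ in $\mathcal G_{\underline{A_t}}$ that is open given $\boldsymbol Z$. It has an arrowhead at $A_t$. Its colliders are ancestors of $\boldsymbol Z$, and hence of $R_t$.

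From an interior non-collider, following the arrows along the path leads to a collider or an endpoint. Such a node is thus an ancestor of $R_t$. It lies outside $\boldsymbol Z$ because the path is open, so it is not a policy input. The path also has an arrowhead at $R_t$, since an arrow leaving $R_t$ would lead to a collider or to $A_t$ and close a directed cycle. Apply Prop. 1 with $\pi_E=A_t$. $\square$

**Proof of Prop. 2.** In Def. 1, let every node other than $R_t$ hold a subset of $\{0,\dots,k-1\}$, and replace OR by union. Children of $R_t$ ignore it. The alarm of $V_i$ is $\{i\}$ when $U_i\ne U_{i+1}$, and alarms are otherwise empty. Set $R_t\leftarrow\mathbb 1[\,|W|\equiv U_k \pmod 2\,]$.

Under the expert, $|W|$ counts the changes in the sequence $0,U_1,\dots,U_k$. This count has the parity of $U_k$, so $R_t=1$. The imitator's half of Appendix A is unchanged. $\square$

## References

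Evans, R. J. 2021. Dependency in DAG models with hidden variables. In *Uncertainty in Artificial Intelligence*. arXiv:2106.07523.

Hyttinen, A.; Eberhardt, F.; and Hoyer, P. O. 2011. Noisy-OR models with latent confounding. In *Uncertainty in Artificial Intelligence*. arXiv:1202.3735.

Kumor, D.; Zhang, J.; and Bareinboim, E. 2021. Sequential causal imitation learning with unobserved confounders. *Advances in Neural Information Processing Systems*, 34. arXiv:2208.06276.

Pearl, J. 2009. *Causality*. Cambridge University Press.

Ruan, K.; and Di, X. 2022. Learning human driving behaviors with sequential causal imitation learning. In *Proceedings of the AAAI Conference on Artificial Intelligence*, volume 36.

Shpitser, I.; and Pearl, J. 2006. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proceedings of the 21st National Conference on Artificial Intelligence*.

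Verma, T.; and Pearl, J. 1990. Equivalence and synthesis of causal models. In *Uncertainty in Artificial Intelligence*.

Zhang, J.; Kumor, D.; and Bareinboim, E. 2020. Causal imitation learning with unobserved confounders. *Advances in Neural Information Processing Systems*, 33. arXiv:2208.06267.
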